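**Optimality of the Lasry-Lions regularization for constraints on the Hessian eigenvalues in $\mathbb R^n$**

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — For a finite function on $\mathbb R^n$ which is concave up to a square, we prove that the Moreau-Yosida approximation has asymptotically the smallest Hessian eigenvalues among all locally uniform approximations of class $W^{2,n}$. Consequently, on a class of lower semicontinuous functions defined by a strict elliptic inequality with constant coefficients, the Lasry-Lions method meets every upper constraint on the eigenvalues that any such approximation can meet, locally and up to an arbitrarily small error. We characterize these constraints algebraically. The same obstruction produces stable singularities. For the special Lagrangian equation with subcritical phase, on a smooth bounded uniformly convex domain of dimension $n\ge3$, the viscosity solution is not in $W^{2,n}_{\rm loc}$ for an open dense set of continuous boundary data.

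Key words: Lasry-Lions regularization, generalized second derivatives, viscosity solutions, Morse index, special Lagrangian equation.

RÉSUMÉ. — Pour une fonction finie sur $\mathbb R^n$, concave à un carré près, l'approximation de Moreau-Yosida a asymptotiquement les plus petites valeurs propres hessiennes parmi les approximations localement uniformes de classe $W^{2,n}$. On en déduit une propriété d'optimalité de la méthode de Lasry-Lions. La même obstruction fournit des singularités stables pour certaines équations hessiennes non convexes.

Classification A.M.S.: 49 J 52, 41 A 29, 35 D 40, 35 J 70.

## 1. PRELIMINARIES

Let $f$ be a proper lower semicontinuous (l.s.c.) function with $f\ge-\frac c2(1+|\cdot|^2)$, and put
$$f_\lambda(x)=\inf_y\Big\{f(y)+\frac{|x-y|^2}{2\lambda}\Big\},\qquad u^\mu(x)=\sup_y\Big\{u(y)-\frac{|x-y|^2}{2\mu}\Big\}.$$
Extending a theorem of J.-M. Lasry and P.-L. Lions [11], H. Attouch and D. Azé [1] showed that $(f_\lambda)^\mu$ is $C^{1,1}$ for $0<\mu<\lambda<1/c$ and tends to $f$ from below. They suggested that generalized derivatives be defined through this approximation. At first order, J. Benoist [2] related its gradients to Clarke's subdifferential. For such a definition to be intrinsic, one must know which features of the derivatives of $(f_\lambda)^\mu$ belong to the method and which would appear in any regularization. We treat this question at second order, in finite dimension.

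Consider $u=\min(x_1^2+x_3,\ x_2^2-x_3)$ on $\mathbb R^3$. A smooth function touching $u$ from below has at most one positive Hessian eigenvalue at the contact point. We shall see that every smooth function close enough to $u$ has, somewhere, two eigenvalues larger than $1-\varepsilon$. Test functions do not detect this obstruction, which is of a topological nature.

Our main results are the following.

- If $u$ is finite and concave up to a square, the limits of the Hessian eigenvalues of $u^\mu$ are reached or exceeded by every uniform approximation of class $W^{2,n}$, at the same point and with the same limiting gradient (Theorem 3.1).
- For the class of functions satisfying a strict elliptic inequality on $(Df,D^2f)$, an upper constraint on the eigenvalues can be met by some regularization if and only if it is met by that of Lasry and Lions. This is understood locally and up to an arbitrarily small error, and is equivalent to an algebraic condition (Theorem 4.1).
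- For an inequality on the eigenvalues of the real or complex Hessian, classical supersolutions are locally dense among continuous viscosity supersolutions exactly when the inequality becomes convex as one eigenvalue tends to $-\infty$. Otherwise, on every bounded domain, a nonempty open set of continuous boundary data admits only singular solutions. Under one further condition, which holds for the subcritical special Lagrangian and deformed Hermitian-Yang-Mills equations, this set can be taken dense (Theorem 5.1).

Smoothing under convex constraints goes back to Richberg; see Harvey, Lawson and Pliś [10], who also treat one nonconvex example. For uniformly elliptic equations, $C^{1,1}$ subsolutions are obtained by sup-inf convolution in [5]. The closest earlier obstructions known to us concern particular classes: $q$-convex functions with corners (Diederich and Fornæss [7]) and $c$-convex functions (Loeper [13]). Theorem 4.1 recovers both the number found in [7] and the condition found in [13].

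Singular solutions of the subcritical special Lagrangian equation were constructed by Nadirashvili and Vlăduţ [16], Wang and Yuan [21], and Mooney and Savin [15]. Section 3 of [15] gives a one-parameter family of them in $\mathbb R^3$ as evidence of stability. We do not know of an earlier result giving a $C^0$-open set, or a dense set, of singular data.

Section 2 contains the topological argument, for a single ridge. Sections 3 and 4 treat functions which are concave up to a square and then general functions. Section 5 deals with the Dirichlet problem.

Let $X=\mathbb R^n$, let $\mathbb B_r$ be the open ball of radius $r$ about $0$, and let $\mathcal S$ be the space of symmetric matrices. We write $A[h]=\langle Ah,h\rangle$. A function is called *regular* if it belongs to $W^{2,n}_{\rm loc}$. Such functions are continuous, and they include the $C^{1,1}$ functions.

Fix continuous maps $a,m:X\to\mathcal S$ with $m(p)$ positive definite. For a quadratic form $A$ on a subspace $Z\subset X$ and $1\le i\le n$, put
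$$\kappa_i(p,A|Z)=\sup_{V\subset Z,\ \dim V=i}\ \min_{h\in V\setminus\{0\}}\frac{A[h]-a(p)[h]}{m(p)[h]}.\tag{1.1}$$
These are the eigenvalues of $A-a(p)$ relative to $m(p)$ on $Z$, in decreasing order, followed by $-\infty$ for $i>\dim Z$. We omit $Z$ when $Z=X$. The basic case is $a=0$, $m=I$. Another choice of $m$ gives the principal curvatures of a graph. For a regular $g$ we set, almost everywhere,
$$\operatorname{Sp}g(x)=\big(Dg(x),\ \kappa(Dg(x),D^2g(x))\big).$$

DEFINITION 1.1. — Let $u$ be continuous. A triple $(x,p,\ell)$, with $p\in X$ and $\ell\in[-\infty,+\infty)^n$, is *unavoidable* for $u$ if the following holds. For every sequence of regular functions $g_j$ converging uniformly to $u$ near $x$, and every null set $\mathcal N$, there are points $x_j\notin\mathcal N$ with
$$x_j\to x,\qquad Dg_j(x_j)\to p,\qquad \liminf_j\kappa_i\big(Dg_j(x_j),D^2g_j(x_j)\big)\ge\ell_i\quad(1\le i\le n).\tag{1.2}$$
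We denote the set of unavoidable triples by $\Sigma(u)$.

A diagonal argument shows that
$$(x^j,p^j,\ell^j)\in\Sigma(u),\quad (x^j,p^j)\to(x,p),\quad\liminf_j\ell^j_i\ge\ell_i\ \ \forall i\quad\Longrightarrow\quad(x,p,\ell)\in\Sigma(u).\tag{1.3}$$

Upper constraints on the eigenvalues are described by an arbitrary set $\Lambda\subset X\times\mathbb R^n$. For $\varepsilon>0$ put
$$\Lambda_\varepsilon=\{(p,\kappa)\in X\times[-\infty,+\infty)^n;\ \exists(q,\ell)\in\Lambda,\ |p-q|<\varepsilon,\ \kappa_i<\ell_i+\varepsilon\ \forall i\},$$
and let $\Lambda_0=\bigcap_{\varepsilon>0}\Lambda_\varepsilon$. For $\varepsilon>0$ the set $\Lambda_\varepsilon$ is open and stable under decreasing $\kappa$. We say that $u$ is *$\Lambda$-regularizable* on an open set $\Omega$ if, near each point of $\Omega$, it is a uniform limit of regular functions $g_j$ with $\operatorname{Sp}g_j\in\Lambda_{1/j}$ almost everywhere. In that case the definitions give
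$$(x,p,\ell)\in\Sigma(u),\ x\in\Omega\quad\Longrightarrow\quad(p,\ell)\in\Lambda_0.\tag{1.4}$$

## 2. THE CASE OF A RIDGE

DEFINITION 2.1. — Let $Z$ be a subspace of $X$ and $B$ a quadratic form on $Z$. A continuous function $u$ has a *ridge* $(p,B,Z)$ at $y$ if there are a constant $C$ and a continuous map $\gamma$ from a neighborhood of $0$ in $Z$ into $X$, with $\gamma(z)=z+o(|z|)$, such that
$$u(y+h)\le u(y)+\langle p,h\rangle+\tfrac C2|h|^2\quad\text{for small }h\in Z^\perp,\tag{2.1}$$
$$u(y+\gamma(z))\ge u(y)+\langle p,\gamma(z)\rangle+\tfrac12B[z]+o(|z|^2).\tag{2.2}$$

LEMMA 2.2. — *Let $u$ have a ridge $(p,B,Z)$ at $0$, and let $k=\operatorname{codim}Z$. Let $M>C$, and let $T=B\oplus MI$ on $Z\oplus Z^\perp$. For every small $\varepsilon>0$ there is $\eta>0$ with the following property. If $g$ is regular and $|g-u|\le\eta$ on $\mathbb B_\varepsilon$, then on a subset of $\mathbb B_\varepsilon$ of positive measure*
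$$|Dg(x)-p|<\varepsilon,\qquad D^2g(x)\ge T-\varepsilon I\ \text{ on some subspace of dimension }n-k.$$

The subspace may depend on $x$. Since $Dg$ is not controlled, a saddle point of $u$ need not persist as a nearby critical point of $g$. We overcome this by combining three known tools: the index bound for min-max critical points [12], Struwe's monotonicity argument [18], and Šverák's integrands [19]. For related uses of critical point theory see [8] and [20].

*Proof.* — Let $T'=(B-\frac\varepsilon2I)\oplus MI$, and subtract $u(0)+\langle p,x\rangle+\frac12T'[x]$ from both $u$ and $g$, keeping their names. Let $D\subset Z^\perp$ and $D'\subset Z$ be the closed balls of radius $r$, and put $\Gamma=\gamma(D')$, $\Gamma_0=\gamma(\partial D')$. A ball of dimension zero has empty boundary. By (2.1) and (2.2) we can choose $\theta\in(0,\varepsilon/4)$ and then $r>0$ so that $(\|T'\|+2\theta+3)r<\varepsilon$ and
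$$|\gamma(z)-z|\le|z|/2\ \text{ on }D',\qquad u\le-2\theta|x|^2\ \text{ on }D,\qquad u\ge2\theta|x|^2\ \text{ on }\Gamma.$$
Choose $\eta>0$ and $\rho\in(0,r/2)$ so that $\delta:=2\eta+2r\rho<\theta r^2/8$.

Let $\Phi(A)=|\det A|$ if $A$ has at most $k$ negative eigenvalues, and $\Phi(A)=0$ otherwise. This function is continuous. Let $\zeta:X\to[0,1]$ be continuous, equal to $1$ on $\mathbb B_\rho$ and to $0$ outside $\mathbb B_{2\rho}$. We claim that
$$\int_0^\theta\!\!\int_{\mathbb B_r}\zeta(Dg+2sx)\,\Phi(D^2g+2sI)\,dx\,ds\ \ge\ \frac\theta2\,|\mathbb B_\rho|.\tag{2.3}$$
Wherever the integrand is positive, $|Dg|\le(1+2\theta)r$ and $D^2g\ge-2\theta I$ on a subspace of dimension $n-k$. So (2.3) implies the lemma.

The left side of (2.3) is continuous for $W^{2,n}$ convergence. By mollification, it suffices to prove (2.3) for smooth $g$ with $|g-u|\le2\eta$ on $\mathbb B_{2r}$. After a modification outside $\mathbb B_{2r}$, we may assume that $g\in C^\infty(X)$ and $g=|x|^2$ outside $\mathbb B_{3r}$. For $s\in[0,\theta]$ and $q\in\mathbb B_\rho$ put
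$$g_{s,q}(x)=g(x)+s|x|^2-\langle q,x\rangle.$$
These functions are coercive and have all their critical points in $\overline{\mathbb B}_{3r}$. Moreover
$$g_{s,q}\le\delta\text{ on }D,\quad g_{s,q}<-2\delta\text{ on }\partial D,\quad g_{s,q}\ge-\delta\text{ on }\Gamma,\quad g_{s,q}>2\delta\text{ on }\Gamma_0.\tag{2.4}$$

a) *A min-max value.* Let $\mathcal H$ be the set of continuous maps $\sigma:D\to X\setminus\Gamma_0$ which are homotopic to the inclusion in $X\setminus\Gamma_0$, relative to $\partial D$.

Every $\sigma\in\mathcal H$ meets $\Gamma$. Indeed, the map $(y,z)\mapsto\sigma(y)-\gamma(z)$ on $D\times D'$ deforms to $y-\gamma(z)$, and then linearly to $y-z$. No zero occurs on the boundary during these deformations, by the definition of $\mathcal H$ and because the $Z$-component of $(1-t)\gamma(z)+tz$ has norm at least $|z|/2$. The Brouwer degree is therefore $\pm1$. By (2.4),
$$c(s,q):=\inf_{\sigma\in\mathcal H}\ \max_D\ g_{s,q}\circ\sigma\ \in[-\delta,\delta].$$
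This value is nondecreasing in $s$.

b) *If $g_{s,q}$ is a Morse function, then $c=c(s,q)$ is its value at a critical point of index at most $k$.* Suppose not. For small $\beta\in(0,\delta)$, the set $\{g_{s,q}\le c+\beta\}$ retracts by deformation onto $\{g_{s,q}\le c-\beta\}$ with finitely many cells of dimension greater than $k$ attached, possibly none ([14], §3). This pair of sets is thus $k$-connected. By (2.4), the larger set misses $\Gamma_0$ and the smaller one contains $\partial D$. A map $\sigma\in\mathcal H$ into the larger set can then be deformed within $\mathcal H$ to a map into the smaller one. This contradicts the definition of $c$.

c) *Localization.* By the theorems of Sard and Fubini, for almost every $q$ the function $g_{s,q}$ is Morse for almost every $s$. Fix such a $q$. Let $s\in(0,\theta)$ be such that $g_{s,q}$ is Morse and $c(\cdot,q)$ is differentiable at $s$.

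For $s'$ near $s$, the critical points of $g_{s',q}$ form finitely many smooth branches $x_j(s')$, each nondegenerate and of constant index. The corresponding critical values have derivatives $|x_j(s')|^2$. By b), one branch of index at most $k$ has value $c(s',q)$ along a sequence $s'\to s$, $s'\ne s$. For this branch,
$$\partial_sc(s,q)=|x_j(s)|^2.$$
Since $\int_0^\theta\partial_sc\,ds\le2\delta<\theta r^2/2$, we have $\partial_sc<r^2$ on a set of measure at least $\theta/2$.

Let $\nu(s,q)$ be the number of nondegenerate critical points of $g_{s,q}$ in $\mathbb B_r$ of index at most $k$. We have shown that $\int_0^\theta\nu(s,q)\,ds\ge\theta/2$ for almost every $q\in\mathbb B_\rho$. Integrating in $q$ and applying the area formula to $x\mapsto Dg(x)+2sx$ gives (2.3). ■

PROPOSITION 2.3. — *If $u$ has a ridge $(p,B,Z)$ at $y$, then $(y,p,\kappa(p,B|Z))\in\Sigma(u)$.*

*Proof.* — Take $y=0$. For each $i\le n-k$ fix a real number $t_i<\kappa_i(p,B|Z)$, and a subspace $V_i\subset Z$ of dimension $i$ on which $B-a(p)-t_im(p)$ is positive definite. For $M$ large, $T-a(p)-t_im(p)$ is positive definite on $V_i\oplus Z^\perp$ for every $i$. For $\varepsilon$ small and $|p'-p|<\varepsilon$, so is $T-\varepsilon I-a(p')-t_im(p')$.

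Any subspace of dimension $n-k$ meets $V_i\oplus Z^\perp$ in dimension at least $i$. At the points given by Lemma 2.2, formula (1.1) therefore yields $\kappa_i(Dg,D^2g)\ge t_i$ for all $i\le n-k$. These points can be chosen outside any null set. We conclude by a diagonal argument, letting $t_i\uparrow\kappa_i(p,B|Z)$ and $\varepsilon\downarrow0$. ■

## 3. THE CONCAVE UP TO A SQUARE CASE

In this section $u:X\to\mathbb R$ is such that $u-\frac C2|\cdot|^2$ is concave, with $C>0$, and we take $0<\mu\le1/(2C)$. We use Theorem 3.4 of [1], applied to $-u$. The function $u^\mu$ is $C^{1,1}$, satisfies $D^2u^\mu\le2CI$, and decreases to $u$ as $\mu\downarrow0$, hence converges locally uniformly. The supremum defining $u^\mu(x)$ is attained exactly at $x+\mu Du^\mu(x)$, so that
$$u\big(x+\mu Du^\mu(x)\big)=u^\mu(x)+\tfrac\mu2|Du^\mu(x)|^2.\tag{3.1}$$
If $p_0$ is a supergradient of $u$ at $x$, then (3.1) and $u^\mu\ge u$ give $|Du^\mu(x)|\le4|p_0|$. The gradients are thus locally bounded, uniformly in $\mu$.

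THEOREM 3.1. — Optimality: *A triple $(x,p,\ell)$ is unavoidable for $u$ if and only if (1.2) holds with $g_j=u^{\mu_j}$, for some sequence $\mu_j\to0$ and some points $x_j$ at which $Du^{\mu_j}$ is differentiable.*

*Proof.* — Necessity follows from Definition 1.1. We prove sufficiency in two steps.

a) *Each Hessian of $u^\mu$ comes from a ridge of $u$.* Here we use Minty's parametrization of the subdifferential, as in Rockafellar's study of generalized second derivatives [17]. Let $Du^\mu$ be differentiable at $x$, and put
$$p=Du^\mu(x),\quad Y=D^2u^\mu(x),\quad y=x+\mu p,\quad R=I+\mu Y,\quad Z=R(X).$$
The symmetric matrix $R$ commutes with $Y$ and is invertible on $Z$. So the formula
$$B[Rh]=\langle Yh,Rh\rangle=Y[h]+\mu|Yh|^2\qquad(h\in X)\tag{3.2}$$
defines a quadratic form $B$ on $Z$.

For $z\in Z$, let $\xi\in Z$ solve $R\xi=z$, and set
$$\pi=Du^\mu(x+\xi)-p=Y\xi+o(|z|),\qquad\gamma(z)=\xi+\mu\pi=z+o(|z|).$$
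By (3.1) at $x$ and at $x+\xi$,
$$u(y+\gamma(z))-u(y)-\langle p,\gamma(z)\rangle=u^\mu(x+\xi)-u^\mu(x)-\langle p,\xi\rangle+\tfrac\mu2|\pi|^2=\tfrac12B[z]+o(|z|^2).$$
Also, $p$ is a supergradient of $u$ at $y$, so (2.1) holds for all $h\in X$. Hence $(p,B,Z)$ is a ridge at $y$, and $B\le CI$ on $Z$. Proposition 2.3 gives
$$(y,p,\kappa(p,B|Z))\in\Sigma(u).\tag{3.3}$$

b) *Passage to the limit.* Assume (1.2) for $u^{\mu_j}$, and apply a) at each $x_j$. Then $y_j\to x$ and $p_j\to p$. Fix $i$ and a real number $t<\ell_i$. For large $j$ there is a subspace $V_j$ of dimension $i$ on which
$$Y_j[h]\ge(a(p_j)+tm(p_j))[h]\ge-C_1|h|^2.$$
Here and below the constants do not depend on $j$. For $h\in V_j$ and $z=R_jh$, formula (3.2) gives
$$|z-h|^2=\mu_j\big(B_j[z]-Y_j[h]\big)\le\mu_j\big(C|z|^2+C_1|h|^2\big).$$
So $|z-h|\le C_2\sqrt{\mu_j}\,|h|$ for large $j$. The subspace $R_jV_j\subset Z_j$ then has dimension $i$, and on it
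$$B_j[z]\ge Y_j[h]\ge(a(p_j)+tm(p_j))[z]-C_3\sqrt{\mu_j}\,|z|^2.$$
Therefore $\liminf_j\kappa_i(p_j,B_j|Z_j)\ge\ell_i$ for all $i$. We conclude by (3.3) and (1.3). ■

Thus the limits of $\operatorname{Sp}u^\mu$ determine $\Sigma(u)$, a second order generalized derivative whose definition involves no particular method.

COROLLARY 3.2. — *The function $u$ is $\Lambda$-regularizable on $\Omega$ if and only if, for every compact $K\subset\Omega$ and every $\varepsilon>0$, one has $\operatorname{Sp}u^\mu\in\Lambda_\varepsilon$ almost everywhere on $K$ for all small $\mu$.*

*Proof.* — The condition is clearly sufficient. If it fails, there are $\mu_j\to0$ and points $x_j\in K$ of differentiability of $Du^{\mu_j}$ with $\operatorname{Sp}u^{\mu_j}(x_j)\notin\Lambda_\varepsilon$. The gradients are bounded and the Hessians are bounded above. Along a subsequence, $x_j\to x$ and $\operatorname{Sp}u^{\mu_j}(x_j)\to(p,\ell)$ in $X\times[-\infty,+\infty)^n$, with $(p,\ell)\notin\Lambda_\varepsilon$. By Theorem 3.1, $(x,p,\ell)\in\Sigma(u)$. By (1.4), $u$ is not $\Lambda$-regularizable. ■

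## 4. THE GENERAL CASE

A set $F\subset X\times\mathcal S$ is *elliptic* if $(p,A)\in F$ and $A'\le A$ imply $(p,A')\in F$. Let $f$ be l.s.c. and finite at $x$. A pair $(p,A)$ is a *subjet* of $f$ at $x$ if
$$f(x+h)\ge f(x)+\langle p,h\rangle+\tfrac12A[h]+o(|h|^2).$$
A *limiting subjet* is a limit of subjets at points $x_j\to x$ with $f(x_j)\to f(x)$. Superjets are defined symmetrically [4].

We say that $f$ *satisfies $F$* on $\Omega$ if all its limiting subjets at points of $\Omega$ lie in $F$. For closed $F$ this is the notion of viscosity supersolution, and for open $F$ it is a strict form of it.

A *corner* of $F$ is a triple $(p,A,Z)$ of the form
$$p=\sum_{i=0}^kt_ip_i,\qquad A=\sum_{i=0}^kt_iA_i,\qquad Z=\{p_1-p_0,\dots,p_k-p_0\}^\perp,$$
where $0\le k\le n$, $(p_i,A_i)\in F$, the $p_i$ are affinely independent, $t_i>0$ and $\sum t_i=1$.

Given $f$ and $\Omega$, we write $\Omega(\lambda)$ for the set of $x$ such that all minimizers in the definition of $f_\lambda(x)$ lie in $\Omega$. If $\Omega=X$, then $\Omega(\lambda)=X$.

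THEOREM 4.1. — Regularization under constraints: *Let $F$ be open and elliptic, and let $\Lambda\subset X\times\mathbb R^n$. The following are equivalent, where $\Omega$ ranges over the open subsets of $X$.*

a) *Every continuous real function satisfying $F$ on $\Omega$ is $\Lambda$-regularizable on $\Omega$.*

b) *Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and l.s.c., with $f\ge-\frac c2(1+|\cdot|^2)$, and let $f$ satisfy $F$ on $\Omega$. Let $0<\lambda<1/c$, let $K\subset\Omega(\lambda)$ be compact and let $\varepsilon>0$. Then $\operatorname{Sp}(f_\lambda)^\mu\in\Lambda_\varepsilon$ almost everywhere on $K$, for all small $\mu$.*

c) *Let $f$ be l.s.c., locally bounded, and satisfy $F$ on $\Omega$. Let $K\subset\Omega$ be compact, let $h$ be continuous with $h<f$ on $K$, and let $\varepsilon>0$. Then some $g\in C^\infty(X)$ satisfies $h<g<f$ and $\operatorname{Sp}g\in\Lambda_\varepsilon$ on $K$.*

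d) *Every corner $(p,A,Z)$ of $F$ satisfies $(p,\kappa(p,A|Z))\in\Lambda_0$.*

The implication d) ⇒ c) uses two lemmas whose methods are classical. The first is a Perron argument; for $q$-plurisubharmonic functions, piecewise smooth approximation is due to Bungart [3]. The second uses a regularized minimum, as in Richberg's technique [10].

Call $w=\min(u_1,\dots,u_l)$ *piecewise $F$ on $K$* if $u_i\in C^\infty(X)$ and $(Du_i(x),D^2u_i(x))\in F$ whenever $x\in K$ and $u_i(x)=w(x)$.

LEMMA 4.2. — *Let $F$ be open and elliptic, and let $f,K,h$ be as in c). There is a function $w$, piecewise $F$ on $K$, with $h<w<f$ on $K$.*

*Proof.* — After adding a small constant to $h$, it suffices to obtain $h\le w<f$. Extend $h$ continuously, and choose a compact neighborhood $K'\subset\Omega$ of $K$ on which $h<f$. Fix $c_0>\sup_{K'}f$.

Let $\mathcal A$ be the set of functions $w=\min(c_0,u_1,\dots,u_l)$, with $l\ge0$ and $u_i\in C^\infty(X)$, such that $w\ge h$ on $K'$ and $(Du_i,D^2u_i)\in F$ at the points of $K$ where $u_i=w$. This set is stable under finite minima. Its infimum $v$ is upper semicontinuous, and $h\le v\le c_0$ on $K'$.

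We have $v=h$ on $K'\setminus K$. Indeed, for $x\in K'\setminus K$ and $\beta>0$, the function $\min(c_0,\,h(x)+\beta+M|\cdot-x|^2)$ belongs to $\mathcal A$ for $M$ large.

We claim that, at an interior point $x$ of $K'$ with $v(x)>h(x)$, no superjet of $v$ lies in $F$. Otherwise, since $F$ is open, there are a quadratic polynomial $\varphi$ with $\varphi(x)=v(x)$, and numbers $\rho,\delta>0$, such that:

- on the ball $\{|y-x|\le\rho\}\subset K'$, we have $(D\varphi,D^2\varphi)\in F$ and $\varphi-\delta>h$;
- on the annulus $\{\rho/2\le|y-x|\le\rho\}$, we have $v<\varphi-\delta$.

By compactness, some $w\in\mathcal A$ satisfies $w<\varphi-\delta$ on the annulus. Let $\chi:X\to[0,1]$ be smooth, supported in the ball and equal to $1$ for $|y-x|\le\rho/2$. The function $u=\chi(\varphi-\delta)+(1-\chi)(c_0+1)$ exceeds $w$ for $|y-x|\ge\rho/2$. Hence $\min(w,u)\in\mathcal A$, which contradicts $u(x)<v(x)$. This proves the claim. Since $F$ is open, the claim extends to limiting superjets.

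Suppose that $\max_{K'}(v-f)\ge0$. Let $(x_\alpha,y_\alpha)$ maximize $v(x)-f(y)-\frac\alpha2|x-y|^2$ on $K'\times K'$. Along a sequence $\alpha\to\infty$, both points tend to a maximizer $\bar x$ of $v-f$, and $v(x_\alpha)\to v(\bar x)$. As $v(\bar x)\ge f(\bar x)>h(\bar x)$, we have $\bar x\in K$. For large $\alpha$, both points are thus interior to $K'$ and $v(x_\alpha)>h(x_\alpha)$.

The Crandall-Ishii lemma ([4], Theorem 3.2) gives a limiting superjet $(p,A)$ of $v$ at $x_\alpha$ and a limiting subjet $(p,A')$ of $f$ at $y_\alpha$, with $A\le A'$. Then $(p,A)\in F$, contrary to the claim.

So $v<f$ on $K'$. By compactness, some $w\in\mathcal A$ satisfies $w<f<c_0$ on $K'$, and the constant $c_0$ can be removed from the minimum. ■

LEMMA 4.3. — *Let $F$ and $G$ be open and elliptic. Assume that for each corner $(p,A,Z)$ of $F$ there is $M$ with $(p,A-MP_{Z^\perp})\in G$, where $P_{Z^\perp}$ is the orthogonal projection. Then every function which is piecewise $F$ on a compact set $K$ is a uniform limit of smooth functions $g$ with $(Dg,D^2g)\in G$ on $K$.*

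*Proof.* — Let $w=\min_iu_i$. By compactness, $w$ remains piecewise $F$ on $K$ when small constants are added to the $u_i$. Apply Sard's theorem to each of the maps $(u_{i_1}-u_{i_0},\dots,u_{i_k}-u_{i_0})$. We can then choose the constants so that, at every point, the $u_i$ attaining the minimum have affinely independent gradients.

The functions $g_\tau=-\tau\log\sum_ie^{-u_i/\tau}$ converge uniformly to $w$ as $\tau\downarrow0$. With $t_i=e^{(g_\tau-u_i)/\tau}$ we have
$$Dg_\tau=\sum t_iDu_i,\qquad D^2g_\tau=\sum t_iD^2u_i-\tau^{-1}Q,\qquad Q=\sum t_i(Du_i-Dg_\tau)\otimes(Du_i-Dg_\tau).$$
Suppose that $(Dg_\tau,D^2g_\tau)\notin G$ at points $x_\tau\in K$, along a sequence $\tau\to0$. We may assume that $x_\tau$ and the weights $t_i$ converge. The indices with positive limiting weight attain the minimum at the limit point, so they define a corner $(p,A,Z)$. Moreover $Q$ tends to a matrix $Q_0\ge0$ with kernel $Z$.

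Thus $(p,A-MQ_0)\in G$ for some $M>0$. Since $G$ is open, $(Dg_\tau,\sum t_iD^2u_i-MQ)\in G$ at $x_\tau$ for small $\tau$. Ellipticity gives a contradiction once $1/\tau\ge M$. ■

*Proof of Theorem 4.1.* — a) ⇒ b). The minimizers defining $f_\lambda(x)$ exist, are locally bounded in $x$, and have closed graph. So $\Omega(\lambda)$ is open. If $y$ is a minimizer for $x$, then
$$f(y+h)-f(y)\ge f_\lambda(x+h)-f_\lambda(x),$$
so each subjet of $f_\lambda$ at $x$ is a subjet of $f$ at $y$. If $x_j\to x$ and minimizers $y_j$ tend to $y$, then $f(y_j)\to f(y)$, by continuity of $f_\lambda$. Hence $f_\lambda$ satisfies $F$ on $\Omega(\lambda)$. By a), it is $\Lambda$-regularizable there. It is finite and concave up to a square ([1], Proposition 3.2), so Corollary 3.2 gives b).

b) ⇒ a). Restrict the given function to a closed ball in $\Omega$ and extend it by $+\infty$. Apply b) to the open ball, taking for $K$ a smaller concentric closed ball. This is legitimate for small $\lambda$, and $(f_\lambda)^\mu\to f$ uniformly on $K$.

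a) ⇒ d). Given a corner, put $u_i=\langle p_i,x\rangle+\frac12A_i[x]$ and $u=\min_iu_i$. A limiting subjet of $u$ at $x$ has the form $(Du_i(x),A')$ with $A'\le A_i$, for some $i$. So $u$ satisfies $F$ near $0$. We have
$$u\le\sum t_iu_i=\langle p,x\rangle+\tfrac12A[x],$$
with equality on $\{u_0=\dots=u_k\}$. Near $0$ this set is a manifold with tangent space $Z$ at $0$. Thus $(p,A|Z,Z)$ is a ridge of $u$, and d) follows from Proposition 2.3 and (1.4).

d) ⇒ c). As $M\to+\infty$,
$$\kappa(p,A-MP_{Z^\perp})\ \downarrow\ \kappa(p,A|Z).\tag{4.1}$$
Indeed, if $A-MP_{Z^\perp}-a(p)-tm(p)\ge0$ on subspaces $V_M$ of dimension $i$, any limit $V$ of these lies in $Z$ and satisfies $A-a(p)-tm(p)\ge0$ on $V$. By d) and (4.1), Lemma 4.3 applies to $G=\{(p,A);\ (p,\kappa(p,A))\in\Lambda_\varepsilon\}$. Together with Lemma 4.2, it gives c).

c) ⇒ a) is immediate. ■

*Remark 4.4.* — If $\Omega=X$, the conclusion of c) extends to the functions of b), which may take the value $+\infty$. It suffices to apply c) to $f_\lambda$, which exceeds $h$ on $K$ for small $\lambda$. Note also that Theorem 4.1 asserts optimality for a whole class. Optimality for an individual function is proved only in the setting of Section 3.

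*Example 4.5.* — a) Take $a=0$, $m=I$ and $0\le q,q'<n$. Let $F=\{\kappa_{q+1}<0\}$ and $\Lambda=\{\ell_{q'+1}=0\}$. We are asking for approximations with at most $q'$ eigenvalues above $\varepsilon$.

In a corner, each $A_i$ is negative definite on a subspace of codimension $q$. So $A|Z$ has at most $\min(n-k,(k+1)q)$ positive eigenvalues. Diagonal matrices with entries equal to $-1$ or large and positive attain this bound. Its maximum over $k$ is reached at $k=\lfloor n/(q+1)\rfloor$. Condition d) therefore reads
$$q'\ge n-\lfloor n/(q+1)\rfloor.$$
Up to a shift of indices, this is the number found in the complex setting in [7]. By b), the Lasry-Lions formula achieves it.

b) Let $\varphi$ be a smooth superlinear kernel with $D^2\varphi>0$, and put $a=D^2\varphi\circ(D\varphi)^{-1}$. The subjets of an epigraphical sum with kernel $\varphi$ satisfy $A\le a(p)$. Take $F=\{A<a(p)\}$, $m=I$ and $\Lambda=X\times\{0\}$. Then d) says that, for each $h$, the function $p\mapsto a(p)[h]$ is concave along every line orthogonal to $h$. This is the weak Ma-Trudinger-Wang condition for the cost $\varphi(x-y)$, in agreement with [13].

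## 5. EXTENSION TO THE DIRICHLET PROBLEM

Let $X=\mathbb K^d$, where $\mathbb K=\mathbb R$ or $\mathbb C$ and $d\ge2$. We keep $n$ for the real dimension. Given a real quadratic form $A$ on a $\mathbb K$-subspace, $\kappa(A)$ now denotes its eigenvalues if $\mathbb K=\mathbb R$, and those of the Hermitian form $\frac12(A[h]+A[ih])$ if $\mathbb K=\mathbb C$. Adding a scalar to a vector means adding it to each coordinate.

Let $\mathcal L$ be a nonempty closed proper subset of $\mathbb R^d$, stable under permuting and under decreasing the coordinates. Put $F=\{A;\ \kappa(A)\in\mathcal L\}$. An l.s.c. function is a *supersolution* if the matrices of its subjets lie in $F$. A continuous supersolution is a *solution* if no matrix of its superjets lies in $\operatorname{int}F$. On a smooth bounded uniformly convex domain, every continuous boundary datum has exactly one solution continuous up to the boundary [9].

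Let $\mathcal L'$ be the closure of the projection of $\mathcal L$ on $\mathbb R^{d-1}$. It is again stable under permuting and decreasing the coordinates. By the interlacing inequalities,
$$A\in F\quad\Longrightarrow\quad\kappa(A|W)\in\mathcal L'\ \text{ for every }\mathbb K\text{-hyperplane }W.\tag{5.1}$$

We call a solution $v$ *essentially singular* in an open set $O$ if, on some ball with closure in $O$, it is not a uniform limit of regular functions $g$ with $D^2g\in F$ almost everywhere. In particular $v\notin W^{2,n}_{\rm loc}(O)$. Indeed, a regular function has a second order Taylor expansion almost everywhere, so a regular solution satisfies $D^2v\in F$ almost everywhere.

THEOREM 5.1. — a) *Assume that $\mathcal L'$ is convex. Let $f$ be a locally bounded supersolution on an open set $\Omega$, let $K\subset\Omega$ be compact, and let $h$ be continuous with $h<f$ on $K$. Then some $g\in C^\infty(X)$ satisfies $h<g<f$ and $D^2g\in\operatorname{int}F$ on $K$.*

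b) *Assume that $\mathcal L'$ is not convex. Let $O\subset\Omega$ be nonempty bounded open sets. There is a nonempty open set $\mathcal U\subset C(\partial\Omega)$ such that every solution $v\in C(\overline\Omega)$ with $v|_{\partial\Omega}\in\mathcal U$ is essentially singular in $O$.*

c) *In the situation of b), assume moreover that for some $\omega>0$*
$$(-\omega,\dots,-\omega,t)\in\mathcal L\quad\text{for all }t\in\mathbb R.\tag{5.2}$$
*Then, for $O=\Omega$, the set $\mathcal U$ can be taken open and dense.*

*Proof of a).* — For small $\beta>0$, the function $f-\beta|x|^2$ exceeds $h$ on $K$ and satisfies $X\times\operatorname{int}F$. By Lemmas 4.2 and 4.3, it suffices to show that each corner of this set with $k\ge1$ satisfies $A-Me\otimes e\in\operatorname{int}F$ for some $M>0$ and some unit vector $e\in Z^\perp$.

Take any such $e$, and let $W$ be its $\mathbb K$-orthogonal hyperplane. For small $\delta>0$ we have $A_i+3\delta I\in F$, so $\kappa(A_i|W)+3\delta\in\mathcal L'$. The symmetric or Hermitian forms whose spectrum lies in a convex permutation-invariant set form a convex set [6]. Hence $\kappa(A|W)+3\delta\in\mathcal L'$, and so $(\kappa(A|W)+2\delta,\,t)\in\mathcal L$ for some $t$. As in (4.1), $\kappa(A-Me\otimes e)$ tends to $(\kappa(A|W),-\infty)$. Therefore $A+\delta I-Me\otimes e\in F$ for large $M$, as required.

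*Proof of b).* — *Step 1: a model.* Since $\mathcal L'$ is closed and not convex, there are $b_0,b_1\in\mathcal L'$ such that $b_t=(1-t)b_0+tb_1\notin\mathcal L'$ for $0<t<1$. As $\mathcal L'$ is stable under decreasing coordinates,
$$b_t+\sigma\notin\mathcal L'\quad\text{for all }t\in[0,1]\text{ and }\sigma>0.\tag{5.3}$$
Write $s=\operatorname{Re}x_d=\langle x,e\rangle$ and $B_t[x]=\sum_{j<d}(b_t)_j|x_j|^2$. The function
$$u(x)=\min\big(s+\tfrac12B_0[x],\ -s+\tfrac12B_1[x]\big)$$
has the ridge $(0,B_{1/2},\{s=0\})$ at $0$, with $C=0$ and $\gamma(z)=z+\frac14(B_1-B_0)[z]\,e$.

Take any small $\varepsilon\in(0,\frac12)$ with $b_{1/2}-\varepsilon\notin\mathcal L'$. Let $\eta$ be given by Lemma 2.2 for $T=B_{1/2}+e\otimes e$. Let $\pi_N$ multiply $s$ by $N\ge1$ and fix the other real coordinates. We claim that for all large $N$:

(5.4) *If $|v-u\circ\pi_N|\le\eta/2$ on $\pi_N^{-1}\mathbb B_\varepsilon$, then $v$ is not a uniform limit on $\mathbb B_\varepsilon$ of regular functions with $D^2g\in F$ almost everywhere.*

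Indeed, let $g$ be regular with $|g-v|\le\eta/2$, and apply Lemma 2.2 to $g\circ\pi_N^{-1}$. On a set of positive measure we get
$$D^2g\ge B_{1/2}-\varepsilon I+\tfrac12N^2\,e\otimes e$$
on some real hyperplane, hence on some $\mathbb K$-hyperplane $W$. For large $N$, the $d-1$ smallest eigenvalues of the right side are the coordinates of $b_{1/2}-\varepsilon$. By interlacing, $\kappa(D^2g|W)$ dominates them, so it is not in $\mathcal L'$. By (5.1), $D^2g\notin F$ at these points.

*Step 2: barriers.* After a translation, and for $\varepsilon$ small, we have $\overline{\mathbb B}_\varepsilon\subset O$. Let $\Omega\subset\mathbb B_R$. Fix $0<\beta\le\eta/6$ and put $\sigma=\beta/R^2$. Since $b_0,b_1\in\mathcal L'$, there is $M>0$ with
$$B_i-\sigma I-Me\otimes e\in\operatorname{int}F\qquad(i=0,1).$$
The number $N$ is chosen last, and large. Put
$$U_0=Ns+\tfrac12B_0[x]-\tfrac M2s^2,\qquad U_1=-Ns+\tfrac12B_1[x]-\tfrac M2s^2,\qquad U=\min(U_0,U_1).$$
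For large $N$ we have $|U-u\circ\pi_N|\le\beta$ on $\pi_N^{-1}\mathbb B_\varepsilon$. By (5.4), a solution $v$ is therefore essentially singular in $O$ as soon as
$$|v-U|\le2\beta\quad\text{on }\pi_N^{-1}\mathbb B_\varepsilon.\tag{5.5}$$

If $v$ is a solution, then $v-U_i+\frac\sigma2|x|^2$ has no local maximum in $\Omega$. So, for every open $\Omega'\subset\Omega$,
$$v\le U+\tfrac32\beta\ \text{ on }\partial\Omega'\quad\Longrightarrow\quad v\le U+2\beta\ \text{ on }\Omega'.\tag{5.6}$$

For the lower barrier, choose a smooth function $\Psi$ with $|\Psi'|\le1$, with $|t|\le\Psi(t)\le|t|+\beta$, and with $\Psi(t)=|t|$ for $|t|\ge\beta$. Put $\xi=(U_0-U_1)/2$ and
$$w_0=\tfrac12(U_0+U_1)-\Psi(\xi)+\tfrac\sigma2|x|^2.$$
Then $U-\beta\le w_0\le U+\beta/2$ on $\overline\Omega$. With $t=(1+\Psi'(\xi))/2\in[0,1]$,
$$D^2w_0=B_t+\sigma I-Me\otimes e-\Psi''(\xi)\,D\xi\otimes D\xi.\tag{5.7}$$
Let $W$ be the hyperplane $\mathbb K$-orthogonal to $D\xi$. The last term of (5.7) vanishes on $W$. As $N\to\infty$, $D\xi/|D\xi|$ tends to $e$ uniformly on $\Omega$. For large $N$, $\kappa(D^2w_0|W)$ therefore dominates $b_t+\sigma/2$, up to order. By (5.1) and (5.3), $D^2w_0\notin F$ everywhere in $\Omega$. Thus $v-w_0$ has no local minimum in $\Omega$.

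*Step 3.* Let $\mathcal U$ be the open ball of radius $\beta$ about $w_0|_{\partial\Omega}$. If $v$ is a solution with boundary values in $\mathcal U$, then $v\ge w_0-\beta\ge U-2\beta$ on $\Omega$. By (5.6), $v\le U+2\beta$ on $\Omega$. So (5.5) holds.

*Proof of c).* — Let $\varphi_0\in C(\partial\Omega)$ and $\alpha>0$. We find $\varphi_1$ with $\|\varphi_1-\varphi_0\|_\infty\le2\alpha$ such that every solution with data near $\varphi_1$ is essentially singular. The union of the neighborhoods so obtained is the required set.

We first show that, for a solution $v$, a real number $s_0$ with $\overline\Omega\cap\{s=s_0\}\ne\emptyset$, and $\omega'=\omega+1$,
$$\max_{\overline\Omega\cap\{s=s_0\}}\Big(v+\frac{\omega'}2|x|^2\Big)=\max_{\partial\Omega\cap\{s=s_0\}}\Big(v+\frac{\omega'}2|x|^2\Big).\tag{5.8}$$
By (5.2), the Hessian of $j(s-s_0)^2-\frac{\omega'}2|x|^2$ lies in $\operatorname{int}F$. So $v+\frac{\omega'}2|x|^2-j(s-s_0)^2$ attains its maximum on $\partial\Omega$. Letting $j\to\infty$ gives (5.8).

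Let $x^*\in\partial\Omega$ be a point of $\overline\Omega$ farthest from some fixed point. The equation is invariant under translations, $\mathbb K$-linear isometries and addition of constants. We may thus assume that $\varphi_0(x^*)=0$ and that $|x-x^*|^2\le C\langle x-x^*,e\rangle$ on $\overline\Omega$ for some $C$. Choose $r>0$ so small that:

- $10r\le\alpha$ and $\omega'r\le1$;
- $|B_i[x]|\le r$ for $|x|\le r$;
- $|\varphi_0|\le\alpha$ within distance $2r$ of $x^*$.

Place the origin at a point of $\Omega$ so close to $x^*$ that, for some $s_1>0$, the cap $Q=\overline\Omega\cap\{s\le s_1\}$ lies in $\mathbb B_r$. Note that $x^*\in Q$.

Carry out Steps 1 and 2 with $\varepsilon\le r$ and $\beta\le r$. For large $N$, the slab $S=\overline\Omega\cap\{|Ns|\le3r\}$ lies in $Q$, and
$$U\le-|Ns|+r/2\ \text{ on }Q,\qquad U\ge-|Ns|-3r/2\ \text{ on }S.$$
Let $\psi:\mathbb R\to[0,4r]$ be smooth, equal to $0$ on $[-2r,2r]$ and to $4r$ outside $(-3r,3r)$. Put $w=w_0-\psi(Ns)$.

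We still have $D^2w\notin F$ in $\Omega$. Indeed, a point where $\psi''(Ns)\ne0$ lies in $S$ and satisfies $|\xi|\ge3r/2>\beta$, so $\Psi''(\xi)=0$ there. At such a point the restriction of $D^2w$ to $\{x_d=0\}$ has eigenvalues $b_t+\sigma$, and (5.3) applies.

On $Q$ we have $w\le r$, and on $S$ we have $w\ge-10r$. On $\overline\Omega\setminus Q$, $w$ tends uniformly to $-\infty$ as $N\to\infty$. For large $N$, the function
$$\varphi_1=\max(w,\varphi_0-2\alpha)\quad\text{on }\partial\Omega$$
is therefore within $2\alpha$ of $\varphi_0$, and equals $w$ on $S\cap\partial\Omega$.

Let $v$ be a solution with $|v-\varphi_1|<\beta$ on $\partial\Omega$. Then $v\ge w-\beta$ on $\Omega$. Since $w=w_0$ on $\pi_N^{-1}\mathbb B_\varepsilon$, this gives the lower bound in (5.5).

On the faces $S\cap\{|Ns|=3r\}$ we have $w\le-6r$, so $v\le-5r$ where these faces meet $\partial\Omega$. By (5.8), $v\le-9r/2\le U$ on the faces. On $S\cap\partial\Omega$ we have $v\le w+\beta\le U+3\beta/2$. Now (5.6), with $\Omega'=\Omega\cap\{|Ns|<3r\}$, gives the upper bound in (5.5). ■

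COROLLARY 5.2. — *Let $d\ge3$ and $|\Theta|<d\pi/2$, and consider on $\mathbb R^d$ or $\mathbb C^d$ the equation*
$$\sum_{i=1}^d\arctan\kappa_i(D^2v)=\Theta.$$
*All continuous viscosity supersolutions are locally uniform limits of smooth ones if and only if $|\Theta|\ge(d-2)\pi/2$. If $|\Theta|<(d-2)\pi/2$ and $\Omega$ is smooth, bounded and uniformly convex, then the viscosity solution is essentially singular in $\Omega$ for an open dense set of data in $C(\partial\Omega)$.*

This is the special Lagrangian equation when $\mathbb K=\mathbb R$. When $\mathbb K=\mathbb C$ it is, up to normalization, the deformed Hermitian-Yang-Mills equation.

*Proof.* — Here $\mathcal L=\{\sum\arctan\ell_i\le\Theta\}$, and
$$\mathcal L'=\Big\{\sum_{i<d}\arctan\ell_i\le\Theta+\frac\pi2\Big\}.$$
If $\Theta\ge(d-2)\pi/2$, this is all of $\mathbb R^{d-1}$. If $\Theta\le-(d-2)\pi/2$, it is convex by Yuan's lemma [23], which says that $\{\ell\in\mathbb R^k;\ \sum\arctan\ell_i\ge c\}$ is convex for $c\ge(k-2)\pi/2$.

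Let $|\Theta|<(d-2)\pi/2$. We can fix $d-3$ coordinates so that the corresponding section of $\mathcal L'$ is $\{\arctan x+\arctan y\le c\}$ with $0<c<\pi$. This section is not convex, because $\arctan$ is strictly concave near $\tan(c/2)$. Finally, (5.2) holds for large $\omega$, since $\pi/2-(d-1)\pi/2<\Theta$. Theorem 5.1 gives all the assertions. ■

*Remark 5.3.* — For $\mathbb K=\mathbb R$ and $|\Theta|\ge(d-2)\pi/2$, viscosity solutions are real analytic (see [22] and the introduction of [15]). The critical phase thus separates interior regularity for all continuous data from interior singularity for generic continuous data. Being open in $C(\partial\Omega)$, the sets $\mathcal U$ contain restrictions of polynomials. In Theorem 5.1 b) the singularity can be placed in any prescribed ball, while in c) the construction places it close to the boundary. Our argument does not decide whether these solutions are of class $C^1$.
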